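\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\real}{\mathbf{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\head}[1]{\par\medskip\noindent\textit{#1.}\\}
\newcommand{\proof}{\head{Proof}}
\newcommand{\qed}{\par\noindent\textit{Q.E.D.}\par\medskip}

\begin{document}

\title{Exact Asymptotics of the Minimax Risk \\ of Spectral Density Estimation \\ in ARMA Models of Growing Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The spectral density of a Gaussian ARMA($p,q$) process is to be estimated from $n$ observations under the Kullback-Leibler loss.
The known comparisons of Bayesian spectral densities expand the risk at a fixed parameter.
We evaluate the minimax risk over the whole model, with unknown innovation variance and with roots arbitrarily close to the unit circle.
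If $p\ge2$ and $\log n\ll p+q\ll n$, it is $(1+o(1))(p+2q)^2/(8n)$.
An explicit formula extends this to $p+q\le n/2$.
The main tool is an inequality that bounds the average risk of a Bayesian spectral density by the conditional entropy of one Fourier component of the data.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a stationary Gaussian series follows an ARMA($p,q$) model and that nothing else is known about it.
How well can its spectral density be estimated?
Tanaka and Komaki~\cite{TK} approached this question through the choice of a noninformative prior.
Following Komaki's work on i.i.d. observations~\cite{K06}, they expanded the Kullback-Leibler risk and found that a superharmonic prior gains over the Jeffreys prior at the order $n^{-2}$.
Such priors have been constructed for real~\cite{TK08,T18} and complex~\cite{OK} autoregressions.
These expansions are made at a fixed regular point, where the principal term of the risk is the classical $(p+q+1)/(2n)$.
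They do not tell what can be guaranteed when the parameter may lie anywhere in the model.

We answer this question for growing orders.
When $p\ge2$ and $\log n\ll p+q\ll n$, the best possible guarantee is asymptotic to
\[
 \frac{(p+2q)^2}{8n}.
\]
Thus the risk is quadratic in the order, and a moving average coefficient counts twice as much as an autoregressive one.

The reason is as follows.
If $k=\lfloor p/2\rfloor$ pairs of poles approach the point $1$, their unknown frequencies act as an unknown polynomial trend with $k$ coefficients.
Removing this trend turns a moving average zero of order $q$ into one of order $k+q$.
Near such a zero a strong spectral line can escape detection, and an estimator has to allow for it.

Exact minimax constants for spectral densities were obtained by Efroimovich and Pinsker~\cite{EP} for smoothness classes and quadratic loss.
Neither that theory nor the asymptotic equivalence of~\cite{GNZ} applies here, because ARMA spectra obey no uniform bound from above or below.
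Prediction without mixing conditions is studied in~\cite{Ghai,HJW}.
Quadratic costs are known for least squares forecasts of integrated series~\cite{ISY} and for one-sided filters of exponential polynomials~\cite{Ost}.
We know of no published evaluation of the minimax risk considered here.

\subsection{General setting}

Let $\Theta_{p,q}$ consist of the triples $\theta=(a,b,\sigma)$ with $\sigma>0$ and real polynomials $a,b$ of degrees at most $p,q$.
We require that $a(0)=b(0)=1$, that $a\ne0$ on $|z|\le1$, and that $b\neq0$ on $|z|<1$.
We observe $X=(X_1,\dots,X_n)$ from the stationary solution of $a(B)X_t=\sigma b(B)\varepsilon_t$, where $B$ is the backshift and the $\varepsilon_t$ are independent $N(0,1)$.

Write $\av{f}:=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\rmd\omega$ and $S_\theta(\omega):=\sigma^2|b(e^{i\omega})/a(e^{i\omega})|^2$.
The loss is that of~\cite{K99,TK},
\[
 D(S\|\hat S):=\half\av{\ell(S/\hat S)},\qquad \ell(x):=x-1-\log x .
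\]
Our object is
\[
 \Rn(p,q):=\inf_{\hat S}\sup_{\theta\in\Theta_{p,q}}E_\theta[D(S_\theta\|\hat S)],
\]
where $\hat S$ is any positive measurable function of $(\omega,X)$.
By Fatou's lemma the risk is lower semicontinuous in $\theta$.
Hence $\Rn$ is unchanged if we keep only the dense set of invertible and identifiable parameters.

\subsection{Bayesian framework}

For a proper prior $\pi$, the average risk is minimized by the Bayesian spectral density $S_\pi(\omega):=E[S_\theta(\omega)|X]$~\cite{Ait,TK}.
Let $r(\pi)$ be the minimum.
Since $\av{\log S_\theta}=\log\sigma^2$, a prior with finite support satisfies
\begin{equation}
 r(\pi)=\half E\av{\log S_\pi}-E[\log\sigma]. \label{eq:bayes}
\end{equation}
We bound this quantity for all such priors at once, and then construct priors that nearly attain the bound.

\subsection{Construction}

Section 2 contains notation and two preliminary lemmas.
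In section 3, $r(\pi)$ is bounded by a conditional entropy, which is evaluated in section 4.
Section 5 gives the lower bound, and section 6 states the theorem.
Estimates on polynomials are proved in the appendices.

\section{Preliminary}

\subsection{Notation}

Throughout, $k:=\lfloor p/2\rfloor$ and $d:=k+q$.
The letter $C$ denotes absolute positive constants, which may change at each occurrence, and $n$ is large.

Let $\Pol_m$ be the space of real polynomials of degree less than $m$, and put $\|f\|^2:=\av{|f(e^{i\omega})|^2}$.
The \textit{inverse roots} of $\prod_i(1-\lambda_iz)$ are the $\lambda_i$, among which zeros are allowed.
We write
\[
 \phi_{r,\omega}(z):=1-2rz\cos\omega+r^2z^2,\qquad G(A):=\det(A^*A).
\]
Differential entropy is denoted by $h$ and discrete entropy by $H$.

The answer is expressed by
\[
 \Lambda_d(m):=\half\sum_{i=1}^d\log\left(1+\frac{d}{m+i}\right).
\]

\head{Fact}
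The minimum of $\|(1-z)^dQ\|^2$ over polynomials $Q$ of degree at most $m$ with $Q(0)=1$ is $m!\,(m+2d)!/\{(m+d)!\}^2=e^{2\Lambda_d(m)}$.
\medskip

Indeed, the minimum is the ratio of two consecutive Toeplitz determinants of $|1-z|^{2d}$, which are known in closed form~\cite{BW}.
Note that $\Lambda_d(m')\le(m/m')\Lambda_d(m)$ for $0<m'\le m$, and that $\Lambda_d(n-3k)\asymp d^2/n$ when $p+q\le n/2$.

\subsection{Two lemmas}

The first lemma is a form of the minimax theorem.

\head{Lemma 1}
$\Rn(p,q)$ is the supremum of $r(\pi)$ over priors with finite support.

\proof
Call the supremum $r$.
Clearly $\Rn\ge r$, so suppose $r<\infty$.
Take a dense sequence $\theta_1,\theta_2,\dots$ with strictly positive spectral densities.
The loss is convex in $1/\hat S$.
By the separating hyperplane theorem in $\real^m$, some estimator $\hat S_m$ has risk at most $r+1/m$ at $\theta_1,\dots,\theta_m$.

Every sequence of nonnegative measurable functions has convex combinations of its tails that converge almost everywhere in $[0,\infty]$ (\cite{DS}, Lemma A1.1).
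Apply this to $1/\hat S_m$.
By Fatou's lemma the limit has risk at most $r$ at every $\theta_i$.
In particular it is positive and finite almost everywhere.
Lower semicontinuity extends the bound to all $\theta$.
\qed

The second lemma says that $(1-z)^d$ is nearly the worst polynomial in the above minimization.

\head{Lemma 2}
Let $m\ge0$, $1\le M\le n$, and $\gamma(z)=\prod_{i=1}^d(1-\lambda_iz)$ with complex $|\lambda_i|\le1$.
There is a complex polynomial $Q$ of degree at most $m+M$ such that $Q(0)=1$ and
\[
 \log\|\gamma Q\|\le\Lambda_d(m)+Cd\log n/M .
\]

The proof is in Appendix A.
Related extremal problems were treated by Lachance, Saff and Varga~\cite{LSV} for one multiple zero, and by Erd\'elyi~\cite{Erd} for exponential sums.

\section{Entropy Bound of the Average Risk}

\subsection{An inequality for Gaussian mixtures in the plane}

The next lemma is the key to the exact constant, since the entropy enters with coefficient one.
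Transport to a Gaussian is a known way to prove entropy inequalities (see, e.g.,~\cite{Rioul}).
Here it is combined with an identity peculiar to two dimensions.

\head{Lemma 3}
Let $\theta$ take finitely many values.
Given $\theta$, let $c\in\real^2$ be Gaussian with any mean and with covariance at least $\lambda_\theta I$, where $\lambda_\theta>0$.
For $\chi_\theta\ge0$ and $0<\delta<1$,
\[
 E\log E[\lambda_\theta(1+\chi_\theta)|c]\le h(c)-\log(2\pi e)+\delta+(1-\log\delta)E[\chi_\theta].
\]

\proof
We first show that a smooth convex function $\varphi$ and a standard normal $Z\in\real^2$ satisfy
\begin{equation}
 E[\det\nabla^2\varphi(Z)]\le\half E|\nabla\varphi(Z)|^2. \label{eq:det}
\end{equation}
In polar coordinates $(r,t)$ put $u=\partial_r\varphi$ and $v=r^{-1}\partial_t\varphi$, so that $\partial_tu=\partial_r(rv)$.
Green's formula gives
\[
 A(r):=\int_{|z|<r}\det\nabla^2\varphi\,\rmd z
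 =\half\int_0^{2\pi}(u^2+v^2-2v\,\partial_tu)\,\rmd t
 =\half\int_0^{2\pi}\{u^2-\partial_r(rv^2)\}\,\rmd t .
\]
The left side of (\ref{eq:det}) is $\frac1{2\pi}\int_0^\infty A(r)re^{-r^2/2}\rmd r$.
For every $R$, integration by parts gives
\[
 -\int_0^R\partial_r(rv^2)\,re^{-r^2/2}\rmd r\le\int_0^R(1-r^2)v^2re^{-r^2/2}\rmd r\le\int_0^Rv^2re^{-r^2/2}\rmd r .
\]
This proves (\ref{eq:det}).

The density $\varrho$ of $c$ is smooth and positive on $\real^2$.
By the theorems of Brenier and Caffarelli, in the form given in~\cite{CEF}, there is a smooth convex $\varphi$ such that $\nabla\varphi$ is a diffeomorphism and $\nabla\varphi(c)$ is standard normal.
Then $\xi:=\exp(-|\nabla\varphi(c)|^2/2)$ is uniform on $(0,1)$, and $\det\nabla^2\varphi=2\pi\varrho/\xi$.
Put $w:=2\pi\varrho/\max(\xi,\delta)$.

We can write $c=\mu+\sqrt{\lambda_\theta}Z$ with $Z$ independent of $(\theta,\mu)$.
Applying (\ref{eq:det}) to $z\mapsto\varphi(\mu+\sqrt{\lambda_\theta}z)$, we obtain
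\[
 E[\lambda_\theta w]\le E[\lambda_\theta\det\nabla^2\varphi(c)]\le\half E|\nabla\varphi(c)|^2=1 .
\]
Given $\theta$, the density of $c$ is at most $1/(2\pi\lambda_\theta)$.
Therefore
\[
 E[\lambda_\theta\chi_\theta w]\le E[\chi_\theta]\,E[1/\max(\xi,\delta)]=(1-\log\delta)E[\chi_\theta].
\]
Finally $-E[\log w]=h(c)-\log(2\pi e)+\delta$.
The lemma follows from $\log s\le sw-1-\log w$ with $s=E[\lambda_\theta(1+\chi_\theta)|c]$.
\qed

\subsection{Leaving out one frequency}

Fix a prior with finite support.
For a matrix $F$ with $n$ rows and independent columns, write $X=Fc+X^\perp$ with $F'X^\perp=0$, and put $h(F):=h(c|X^\perp)$.
Any other complement of the range of $F$ gives the same value, since it only shifts $c$ by a function of $X^\perp$.
As conditioning reduces entropy,
\begin{equation}
 h(F_1)+\dots+h(F_L)\le h([F_1,\dots,F_L]). \label{eq:chain}
\end{equation}
Let $F(\omega)$ have the rows $(\cos\omega t,\sin\omega t)$, $1\le t\le n$.

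\head{Lemma 4}
If $d\ge\log n$, then
\[
 2r(\pi)\le\av{h(F(\omega))}+\log\frac{n}{4\pi e}-2E[\log\sigma]+\frac{Cd\log n}{n}.
\]

\proof
Fix $0<\omega<\pi$ and $F=F(\omega)$.
Given $\theta$ and $X^\perp$, the vector $c$ is Gaussian with covariance $(F'\Sigma_\theta^{-1}F)^{-1}$, where $\Sigma_\theta$ is the covariance of $X$.
The smallest eigenvalue $\lambda_\theta$ of this conditional covariance satisfies
\[
 \frac{S_\theta(\omega)}{\lambda_\theta}
 =\max_{Q\in\Pol_n}\frac{|Q(e^{i\omega})|^2S_\theta(\omega)}{\av{|Q|^2S_\theta}}
 =\max_{f\in(b/a)\Pol_n}\frac{|f(e^{i\omega})|^2}{\|f\|^2}.
\]
The space $\Pol_{n+p+q}/a$ contains both $(b/a)\Pol_n$ and $\Pol_n$.
Complete $1,z,\dots,z^{n-1}$ to an orthonormal basis of it by $f_1,\dots,f_{p+q}$.
The last maximum is at most the largest eigenvalue of $F'F$ plus $\sum_i|f_i|^2$, that is,
\[
 \half\left(n+\left|\frac{\sin n\omega}{\sin\omega}\right|\right)+\sum_i|f_i(e^{i\omega})|^2=:\frac n2(1+\chi_\theta(\omega)).
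\]
Thus $S_\theta\le\frac n2\lambda_\theta(1+\chi_\theta)$ and $\av{\chi_\theta}\le Cd/n$.
Apply Lemma 3 conditionally on $X^\perp$ with $\delta=1/n$, integrate over $\omega$, and use (\ref{eq:bayes}).
\qed

\section{Evaluation of the Entropy}

We describe most of the parameter by a label of length $Cd\log n$ and share this cost among many frequencies through (\ref{eq:chain}).
The sharing is a frequency version of the passage from compression to estimation in~\cite{YB,HJW}.

Until the last subsection we assume that $p+q\le3n/5$, that $d\ge\log n$, and that
\[
 N:=n-p+q=2LT
\]
with integers $L\ge2$ and $T\ge100$.
Then $m_0:=N-d-4L-1\ge n/20$.

\subsection{A comb of frequencies}

For $0<\alpha<1$ put $\omega_l:=\pi(l+\alpha)/L$, $0\le l<L$, and
\[
 F_\alpha:=[F(\omega_0),\dots,F(\omega_{L-1})],\qquad\Phi:=\prod_l\phi_{1,\omega_l}.
\]
Let $\tilde F_\alpha$ be the same matrix as $F_\alpha$ with rows $0\le t<N$.
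By (\ref{eq:chain}),
\begin{equation}
 L\av{h(F(\omega))}\le\int_0^1h(F_\alpha)\,\rmd\alpha. \label{eq:comb}
\end{equation}

\head{Lemma 5}
We have $1\le\|\Phi\|_\infty\le n^C$ on the unit circle, and $\int_0^1\log|\Phi(z)|\,\rmd\alpha=0$ for $|z|\le1$.
Moreover,
\[
 \int_0^1\log G(\tilde F_\alpha)\,\rmd\alpha\ge2L\log(N/2)-C\log^2n .
\]

The proof is in Appendix B.

Let $\Pi$ be the orthogonal projection of $\real^N$ onto the complement of the range of $\tilde F_\alpha$.
With $\Phi_i$ the coefficients of $\Phi$, define
\[
 (\Psi v)_t:=\|\Phi\|_\infty^{-1}\sum_i\Phi_iv_{t+i},\qquad0\le t<N-2L,
\]
and let $\Psi_-$ be $\Psi$ without its last row.
Since $\Psi$ is a contraction and $\Psi\tilde F_\alpha=0$,
\begin{equation}
 \|\Psi_-v\|\le\|\Psi v\|\le\|\Pi v\|. \label{eq:psi}
\end{equation}

\subsection{Rounding the parameter}

Put $\eta=n^{-10}$.
All roundings below preserve conjugate pairs.
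Move each inverse root of $a$ of modulus greater than $1-\eta$ radially to the unit circle, and round the others to a grid with error at most $\eta^2$.
Write the result as $a_1P$, where $P$ collects the nonreal roots that were moved to the circle.
Then $P$ has degree $2j$ with $j\le k$, and $z^{2j}P(1/z)=P(z)$.
On the circle, $|a_1P/a|\le(1+\eta)^p$; see (\ref{eq:radial}) for the radial moves.

Next round the inverse roots of $P$ along the circle, and those of $b$ within the closed disc, with error at most $\eta$.
This gives $\hat P$ and $\hat b$.
Let $\log\hat\sigma$ be the multiple of $1/n$ nearest to $\log\sigma$.
The label $J:=(a_1,\hat P,\hat b)$ takes at most $n^{Cd}$ values.

The roots of $P$ may carry arbitrarily large variance, so the error $P-\hat P$ cannot be neglected.
We treat it as a regression coefficient in the space
\[
 \mathcal F:=\{f\in\Pol_{2j+1}:z^{2j}f(1/z)=f(z),\ f(0)=0\}.
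\]
This space has dimension $j\le p/2$, which is why only half of $p$ appears in $d$.

Identify $\real^N$ with power series modulo $z^N$, with the norms $\|\cdot\|$ and $\|\cdot\|_1$ of the coefficients.
Replacing one inverse root $\lambda$ by $\hat\lambda$ multiplies a polynomial by $1+(\lambda-\hat\lambda)z/(1-\lambda z)$.
Hence $b/\hat b$, $P/\hat P$ and $\hat P/P$ are within $Cn^2\eta$ of $1$ in $\|\cdot\|_1$.
Give $\mathcal F$ the Euclidean norm $|f|:=n^4\|f/\hat P\|$.
Then $f_*:=P-\hat P$ satisfies $|f_*|\le1$.

For $x\in\real^n$ and a polynomial $A$ of degree at most $p$, put
\[
 [Ax]:=\sum_{t=p+1}^n(A(B)x)_t\,z^{t-p-1+q}\in\real^N .
\]
For $\beta=(f,g)\in\mathcal F\times\Pol_q$ define
\[
 w(x,\beta):=\frac{\hat\sigma^{-1}[a_1(\hat P+f)x]+g}{\hat b}=w(x,0)+\Xi(x)\beta,
\]
\[
 K_x(\beta):=\|w(x,\beta)\|^2+|f|^2,\qquad K_x^\perp(\beta):=\|\Pi w(x,\beta)\|^2+|f|^2 .
\]
The matrix $\Xi$ has $j+q\le d$ columns.

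The process $\tilde\varepsilon:=(a_1P/a)(B)\varepsilon$ satisfies $a_1P(B)X=\sigma b(B)\tilde\varepsilon$ and
\[
 E(\tilde\varepsilon_t-\varepsilon_t)^2=\av{|a_1P/a|^2}-1\le Cn\eta .
\]
Regard $\varepsilon$ and $\tilde\varepsilon$ at the times $p+1-q,\dots,n$ as elements of $\real^N$.
For a suitable random $g_*$ and $\beta_*:=(f_*,g_*)$, we then have
\begin{equation}
 w_*:=w(X,\beta_*)=\frac{\sigma b}{\hat\sigma\hat b}\,\tilde\varepsilon,\qquad E_\theta\|w_*-\varepsilon\|^2\le C/n. \label{eq:wstar}
\end{equation}

\subsection{A conditional density for the comb}

We discard the finitely many $\alpha$ for which $a_1P\hat b$ vanishes at some $e^{i\omega_l}$.
Put
\[
 \Omega(f):=\prod_l\left|\frac{a_1(\hat P+f)}{\hat\sigma\hat b}(e^{i\omega_l})\right|^2,\qquad
 \mu(x):=\int\Omega(f)e^{-K_x(\beta)/2}\,\rmd\beta .
\]
If $x_t=\zeta^t$ with $|\zeta|=1$, then modulo $\Pol_q/\hat b$,
\[
 \frac{[Ax]}{\hat b}\equiv\zeta^{p+1-q}\,\frac{A(1/\zeta)}{\hat b(1/\zeta)}\,\frac1{1-\zeta z}.
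\]
So, for fixed $f$, adding $F_\alpha c$ to $x$ shifts $g$ and adds $\tilde F_\alpha\tilde c$ to $w$, where $c\mapsto\tilde c$ is linear with determinant $\Omega(f)$.
Let $M$ and $M^\perp$ be the matrices of the quadratic parts of $K_x$ and $K_x^\perp$.
We show below that they are almost surely nonsingular.
The weight $\Omega$ cancels the Jacobian, and
\[
 \int\mu(x+F_\alpha c)\,\rmd c=(2\pi)^{L+(j+q)/2}\{G(\tilde F_\alpha)\det M^\perp\}^{-1/2}e^{-\min K_x^\perp/2}.
\]
Since $e^{-ij\omega}(\hat P+f)(e^{i\omega})$ is real, $\Omega$ is the square of a real polynomial in $f$ of degree at most $L$.
Inequality (\ref{eq:hermite}) therefore gives
\[
 \mu(X)\ge n^{-Cd}(2\pi)^{(j+q)/2}(\det M)^{-1/2}\,\Omega(f_*)e^{-K_X(\beta_*)/2}.
\]
If $A_1\ge A_2>0$, adding the same nonnegative matrix to both does not increase $\det A_1/\det A_2$.
With (\ref{eq:psi}) this yields $\det M/\det M^\perp\le G(\Xi)/G(\Psi_-\Xi)$.

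Normalized along $X+F_\alpha\real^{2L}$, the function $\mu$ is a probability density for $c$ that depends only on $(X^\perp,J,\hat\sigma)$.
Its expected negative logarithm is at least $h(c|X^\perp,J,\hat\sigma)$.
Adding the entropies of $J$ and $\hat\sigma$, we obtain
\begin{eqnarray}
 h(F_\alpha)&\le&L\log2\pi-\half\log G(\tilde F_\alpha)-E[\log\Omega(f_*)]\nonumber\\
 &&{}+\half E[U]+\half E[V]+W+Cd\log n, \label{eq:UVW}
\end{eqnarray}
where
\[
 U:=K_X(\beta_*)-\min K_X^\perp,\qquad V:=\log\frac{G(\Xi(X))}{G(\Psi_-\Xi(X))}\ge0,\qquad W:=H(\hat\sigma|X^\perp,J).
\]

\subsection{Evaluation of $U$}

Filters commute, so $P\cdot[a_1AX]-A\cdot[a_1PX]\in\Pol_{q+2j}$ whenever $\deg A\le2j$.
It follows that
\[
 w(X,\beta)\equiv w_*+\frac{f-f_*}{P}\,w_*\quad\mbox{modulo }\ \Pol_{q+2j}/(P\hat b).
\]
Also $\|(f-f_*)/P\|_1\le n^{-3}(|f|+1)$.
Let $\Pi_1$ project onto the orthogonal complement of the sum of $\Pol_{q+2j}/(P\hat b)$ and the range of $\tilde F_\alpha$.
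Then
\begin{eqnarray*}
 K_X^\perp(\beta)&\ge&\|\Pi_1w_*\|^2-2n^{-3}(|f|+1)\|w_*\|^2+|f|^2\\
 &\ge&\|\Pi_1w_*\|^2-2n^{-3}\|w_*\|^2-n^{-6}\|w_*\|^4 .
\end{eqnarray*}
Given $\theta$, the vector $w_*$ is Gaussian, and $I-\Pi_1$ is a fixed projection of rank at most $2L+p+q$.
By (\ref{eq:wstar}),
\begin{equation}
 E[U]\le E\|(I-\Pi_1)w_*\|^2+C\le2L+Cd. \label{eq:U}
\end{equation}

\subsection{Evaluation of $V$}

Stationarity allows us to replace the random regressors by deterministic exponentials.

\head{Lemma 6}
For every $\theta$, $\ \int_0^1E_\theta[V]\,\rmd\alpha\le4L\Lambda_d(m_0)+Cd\log n$.

\proof
Let $\gamma$ have $j+q$ inverse roots $\lambda_i$ in the closed disc.
Let $\Gamma_t$ be the matrix whose columns are the first $t$ Taylor coefficients of $z^i/\gamma$, $0\le i<j+q$.

If $Q(0)=1$ and $\deg Q\le t-j-q$, the coefficient of $z^t$ in $(\gamma Q)(z^i/\gamma)$ vanishes.
So the last row of $\Gamma_{t+1}$ is a combination of the others, with coefficients of squared norm $\|\gamma Q\|^2-1$.
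Hence $G(\Gamma_{t+1})\le\|\gamma Q\|^2G(\Gamma_t)$.
Use Lemma 2 with $m=m_0$ and $M=2L$ for $N-2L-1\le t<N$.
As $\Lambda_d(m_0)\le Cd$, we get
\[
 \log G(\Gamma_N)-\log G(\Gamma_{N-2L-1})\le4L\Lambda_d(m_0)+Cd\log n .
\]
The span of the $z^i/\gamma$ is invariant under the shift $(v_t)\mapsto(v_{t+1})$, with eigenvalues $\lambda_i$.
Therefore
\[
 G(\Psi_-\Gamma_N)=G(\Gamma_{N-2L-1})\prod_i|\Phi(\lambda_i)|^2/\|\Phi\|_\infty^2,
\]
and Lemma 5 gives
\begin{equation}
 \int_0^1\log G(\Psi_-\Gamma_N)\,\rmd\alpha\ge\log G(\Gamma_N)-4L\Lambda_d(m_0)-Cd\log n. \label{eq:gamma}
\end{equation}

Let $Z$ be the circular complex Gaussian vector with covariance $\Sigma_\theta$.
By Carath\'eodory's representation of positive Toeplitz matrices~\cite{GS}, we may take $Z_t=\sum_\zeta s_\zeta\xi_\zeta\zeta^t$.
The sum runs over finitely many points of the circle, $s_\zeta>0$, and the $\xi_\zeta$ are independent standard complex normals.

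Each $\zeta$ contributes to the $j$ random columns of $\Xi(Z)$ a matrix of rank at most one, whose columns are multiples of $z^q/\{\hat b(1-\zeta z)\}$.
Let $A$ be either $I$ or $\Psi_-$.
Each maximal minor of $A\Xi(Z)$ is then a linear combination of the orthonormal products $\prod_{\zeta\in\mathcal Z}\xi_\zeta$ over sets $\mathcal Z$ of size $j$.
Summing the squared minors, we find
\[
 E\,G(A\Xi(Z))=\sum_{\mathcal Z}\kappa_{\mathcal Z}\,G(A\Gamma_N^{\mathcal Z}).
\]
Here $\Gamma_N^{\mathcal Z}$ belongs to $\gamma=\hat b\prod_{\zeta\in\mathcal Z}(1-\zeta z)$, and $\kappa_{\mathcal Z}\ge0$ does not depend on $A$.

Some $\kappa_{\mathcal Z}$ is positive, because $Z$ is nondegenerate and $\Xi(x)$ has full rank when $x$ is a sum of $j$ generic exponentials.
In particular $G(\Psi_-\Xi(X))>0$ almost surely for all but finitely many $\alpha$.

The geometric mean over $\alpha$ is superadditive.
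So (\ref{eq:gamma}) remains true when each $G(A\Gamma_N)$ is replaced by $E\,G(A\Xi(Z))$.
By (\ref{eq:complex}), $\log E\,G(A\Xi(Z))$ differs from $E_\theta\log G(A\Xi(X))$ by at most $Cd\log n$.
\qed

\subsection{Evaluation of $W$}

The statistic $s:=\hat\sigma\min_\beta\|\Pi w(X,\beta)\|$ depends only on $(X^\perp,J)$, and $s/\hat\sigma\le\|w_*\|$.

For a lower bound, minimize $\|\Psi_-w(X,\beta)\|$ over $\beta$, and let $v$ be the last entry of $\Psi w(X,\beta)$ at the minimizer.
By (\ref{eq:psi}) and the updating formula of least squares,
\[
 (s/\hat\sigma)^2\ge v^2\,G(\Psi_-\Xi)/G(\Psi\Xi)\ge v^2e^{-V}.
\]
Neither $\Xi(X)$ nor $\Psi_-w(X,0)$ involves $X_n$.
Thus $v$ equals $X_n/(\hat\sigma\|\Phi\|_\infty)$ plus a function of $X_1,\dots,X_{n-1}$.
Given these values and $\theta$, $X_n$ is Gaussian with variance at least $\sigma^2$.
Hence $E|\log(s/\hat\sigma)|\le C\log n+E[V]$.

An integer-valued variable with mean modulus $A$ has entropy at most $C+\log(1+A)$.
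Applying this to $n\log\hat\sigma-\lfloor n\log s\rfloor$, we get $W\le C\log n+\log(1+E[V])$.
By Jensen's inequality and Lemma 6,
\begin{equation}
 \int_0^1W\,\rmd\alpha\le C\log n. \label{eq:W}
\end{equation}

\subsection{Upper bound of the minimax risk}

Since $\av{\log|a_1P/\hat b|}=0$, we have $\int_0^1\log\Omega(f_*)\,\rmd\alpha=-2L\log\hat\sigma$.
We insert this, (\ref{eq:U}), (\ref{eq:W}) and Lemmas 5 and 6 into (\ref{eq:UVW}), and use (\ref{eq:comb}):
\[
 \av{h(F(\omega))}\le\log\frac{4\pi e}{N}+2E[\log\sigma]+2\Lambda_d(m_0)+\frac{Cd\log n}{L}.
\]
As $\log(n/N)\le Cd/n$, Lemmas 1 and 4 give $\Rn(p,q)\le\Lambda_d(m_0)+Cd\log n/L$.

Now assume only that $p+q\le n/2$ and that $d/\log n$ is large.
Take $T=\lceil\sqrt{d/\log n}\,\rceil$, and drop fewer than $2T$ observations to make $N$ a multiple of $2T$.
This cannot lower the minimax risk.
Then $m_0\ge(1-C/T)(n-3k)$ and $L\ge n/(CT)$.
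We have proved the following.

\head{Proposition 1}
There is an absolute constant $C$ such that, if $p+q\le n/2$ and $d\ge C\log n$,
\[
 \Rn(p,q)\le\left(1+C\sqrt{\frac{\log n}{d}}\right)\Lambda_d(n-3k).
\]

\section{Lower Bound of the Minimax Risk}

\subsection{Poles acting as a trend}

\head{Lemma 7}
Let $p'+2k'\le p$ and $3k'<n$.
Let $Y$ be a process with a random parameter $\theta\in\Theta_{p',q}$.
Suppose that $S_\theta/S_0$ stays between two positive constants, where $S_0$ is a fixed ARMA spectral density without zeros in $(0,\pi)$.
Then $\Rn(p,q)$ is at least the minimum average risk for estimating $S_\theta$ from $n-3k'$ consecutive values of $(1-B)^{k'}Y$.

\proof
The loss is unchanged when the target and the estimate are multiplied by the same known function.
At a fixed frequency, if the target lies in a compact subinterval of $(0,\infty)$, the estimate may be confined to that interval.
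The minimum average risk at this frequency is then continuous under uniform convergence of the target and under total variation approximation of the joint law of parameter and data.
By Fatou's lemma, a bound from above on the average risk passes to each of the following three limits.

(i) Put $\nu_j=j\tau$ for $1\le j\le k'$, with $\tau>0$ small.
Let $u$ be uniform on $[-M,M]^{k'}$ and independent of $(\theta,Y)$.
Define $X:=A(B)^{-1}Y$, where
\[
 A:=\prod_j\phi_{r_j,\,\nu_j+\sqrt\epsilon u_j},\qquad r_j:=1-\epsilon S_\theta(\nu_j).
\]
For small $\epsilon$ this defines a prior on $\Theta_{p,q}$.
As $\epsilon\to0$, $A$ tends uniformly to the known polynomial $A_*:=\prod_j\phi_{1,\nu_j}$.
So the target $S_\theta/|A|^2$ becomes equivalent to $S_\theta$ away from the $\pm\nu_j$.

The spectral measure of $\sqrt\epsilon X$ converges to point masses at the $\pm\nu_j$.
By the choice of $r_j$, the masses do not depend on $(\theta,u)$.
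The covariances between $\sqrt\epsilon X$ and $Y$ tend to zero.
Thus $\sqrt\epsilon X$ tends in law to a sum $\xi$ of independent Gaussian sinusoids, independent of $(\theta,u,Y)$.
Moreover,
\[
 (A_*-A)/\sqrt\epsilon\to-\sum_j2u_j\sin\nu_j\;zA_*/\phi_{1,\nu_j}.
\]

The data are equivalent to $\sqrt\epsilon(X_1,\dots,X_{2k'})$ together with the $n-2k'$ available values of $A_*(B)X=Y+(A_*-A)(B)X$.
Given $(\theta,u)$, this Gaussian vector converges to the nondegenerate Gaussian vector formed by
\[
 (\xi_1,\dots,\xi_{2k'})\quad\mbox{and}\quad y:=Y+Ru .
\]
Hence it converges in total variation.
The matrix $R$ is a linear function of $(\xi_1,\dots,\xi_{2k'})$.
Its $j$-th column is a nonzero multiple of $\cos(j\tau t+\psi_j)$, with independent uniform phases $\psi_j$.

(ii) Let $\Pi_R$ project onto the complement of the range of $R$, and let $R^+$ be the pseudoinverse.
Then $y$ is a function of $\xi$, $\Pi_RY$ and $u+R^+Y$.
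As $M\to\infty$, replacing $u+R^+Y$ by $u$ changes the joint law with $(\theta,\xi,Y)$ by $o(1)$ in total variation.
Since $u$ carries no information on $\theta$, the data reduce to the phases and $\Pi_RY$.

(iii) The functions $x\mapsto\cos(jx+\psi_j)$ are analytic and linearly independent, so their Wronskian is not identically zero.
A shift of $x$ is a shift of the phases.
Hence the Wronskian at $x=0$ is nonzero for almost all phases.
In that case the span of these functions contains $x^i+O(x^{k'})$ for each $i<k'$.

As $\tau\to0$, the range of $R$ therefore tends to the polynomials in $t$ of degree less than $k'$, which form the kernel of $(1-B)^{k'}$.
For small $\tau$, $\Pi_RY$ is equivalent to $(1-B)^{k'}\Pi_RY$.
This vector converges in total variation to $(1-B)^{k'}Y$.
\qed

\subsection{Depth of the spectral valley}

For $d'\ge1$ and $m'\ge2$ put $N':=m'+d'$ and
\[
 u(\omega):=\frac1{N'}\sum_i|f_i(e^{i\omega})|^2,
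\]
where $(f_i)$ is an orthonormal basis of $(1-z)^{d'}\Pol_{m'}$.
Equivalently, $N'u(\omega)$ is the maximum of $|f(e^{i\omega})|^2/\|f\|^2$ over the complexification of this space.
Clearly $u$ is an even trigonometric polynomial of degree less than $N'$, with
\begin{equation}
 0\le u\le1,\qquad\av{1-u}=d'/N'. \label{eq:u}
\end{equation}
The function $1-u$ is the Christoffel function used in~\cite{Ost}.

\head{Lemma 8}
We have $\av{\log(1/u)}\ge2\Lambda_{d'}(m')$.
For $0<\omega\le\pi$,
\[
 \log\frac1{u(\omega)}\le\log N'+Cd'\log\left\{1+\left(\frac{d'}{N'\omega}\right)^2\right\}.
\]

\proof
Let $\varphi_i$ be the orthonormal polynomials for the weight $|1-z|^{2d'}$, and take $f_i=(1-z)^{d'}\varphi_i$.
By Szeg\H o's theory~\cite{GS}, $\varphi_0,\dots,\varphi_{m'}$ are also orthonormal for the weight $|\varphi_{m'}|^{-2}$.
The Fact gives $\av{\log|\varphi_{m'}|^2}=-2\Lambda_{d'}(m')$.
Jensen's inequality for $\sum_{i<m'}|\varphi_i/\varphi_{m'}|^2$ now gives $\av{\log(N'u)}\le\log m'-2\Lambda_{d'}(m')$, which implies the first claim.

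For the second, let $r:=1+\lfloor(N'-1)/(d'+1)\rfloor$, so that $r\ge\max(2,N'/(2d'))$.
Put
\[
 g(\omega):=1-\left(\frac{\sin(r\omega/2)}{r\sin(\omega/2)}\right)^2 .
\]
Then $\{1+C/(r\omega)^2\}^{-1}\le g\le1$.
Up to a power of $z$, the function $g^{\lceil d'/2\rceil}$ belongs to $(1-z)^{d'}\Pol_{m'}$.
Hence $N'u\ge g^{d'+1}$.
\qed

\subsection{Hiding a spectral line}

Suppose that $p\ge2$, $p+q\le n/2$ and $s:=(d/\log n)^{1/3}\to\infty$.
Put
\[
 L_0:=\lceil n/s\rceil,\quad\delta:=2\pi/L_0,\quad\rho:=2^{-1/L_0},\quad
 I:=[\,2\delta,\ \min(\sqrt s\,d/n,\ \pi-2\delta)\,].
\]
For $\omega\in I$, let $\vartheta(\omega)$ be the nearest multiple of $\delta$.
It takes $O(d/\sqrt s)=o(d)$ values.
We distinguish two cases.
\begin{itemize}
\item If $q\ge2$, put $A_0:=1$, $q':=q-2$ and $k':=k-1$.
\item If $q\le1$, let $A_0$ be the product of $\phi_{\rho,\vartheta}$ over all values of $\vartheta$, and put $q':=0$ and $k':=k-\half\deg A_0$.
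\end{itemize}
Set $d':=k'+q'$, $m:=n-3k'$ and $m':=m+L_0$, and take $N'$ and $u$ as in the preceding subsection.
Then $d'\sim d$, $m'\sim n-3k$ and $N'\asymp n$.
So $\Lambda_{d'}(m')\sim\Lambda_d(n-3k)$.

With $\epsilon(\omega):=u(\omega)/N'$, define on the circle
\[
 S_0:=\frac{|1-z|^{2q'}}{|A_0|^2},\qquad
 R_\omega:=\frac{|\phi_{\rho,\vartheta(\omega)}|^2}{|\phi_{1-\epsilon(\omega),\omega}|^2}.
\]
Let $Y$ have the spectral density $S_0$ with probability $1-1/n$.
Otherwise let it have $S_0R_\omega$, with $\omega$ uniform on $I$.
In the second case the numerator of $R_\omega$ cancels a factor of $|A_0|^2$.
So in both cases Lemma 7 applies with $p'=2(k-k')$.
Let $p_0$ and $p_\omega$ be the corresponding densities of $m$ consecutive values of $(1-B)^{k'}Y$.

\head{Lemma 9}
Uniformly in $\omega\in I$, $\ \int p_0\log(p_0/p_\omega)=o(d)$.

\proof
Let $0\le\nu\le\pi$ and $\Delta:=|\nu-\omega|+\epsilon(\omega)$.
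Corresponding inverse roots in the numerator and the denominator of $R_\omega$ differ by at most $C\delta$, and $1-\rho\asymp\delta$.
The distance from $\nu+\omega$ to $2\pi\mathbf Z$ is at least $\max(2\delta,|\nu-\omega|)$.
Hence
\begin{equation}
 R_\omega(\nu)\ge\frac1C\max\left(1,\frac{\delta^2}{\Delta^2}\right),\qquad
 |R_\omega(\nu)-1|\le C\left(\frac\delta\Delta+\frac{\delta^2}{\Delta^2}\right). \label{eq:R}
\end{equation}

The divergence equals $\half\sum_i\ell(1/\mu_i)$, where the $\mu_i$ are the eigenvalues of multiplication by $R_\omega$ compressed to $\mathcal W:=(1-z)^{d'}\Pol_m/A_0$.
Since $\mu_i\ge1/C$, it is at most
\[
 C\sum_i|\mu_i-1|\le C\av{|R_\omega-1|\,\kappa},
\]
where $\kappa$ is the sum of the squared moduli of an orthonormal basis of $\mathcal W$.

The polynomial $A_0$ divides $1-z^{L_0}/2$, whose modulus on the circle lies in $[1/2,3/2]$.
Multiplication by the latter maps $\mathcal W$ into $(1-z)^{d'}\Pol_{m'}$.
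So $\kappa\le9N'u$.
Bernstein's inequality gives $|u''|\le N'^2$, and as $0\le u\le1$ this implies
\[
 u(\nu)\le2u(\omega)+\min\{1,N'^2(\nu-\omega)^2\}.
\]
Integrating against (\ref{eq:R}), we bound the divergence by
\[
 CN'(\delta\log n+\delta^2N')\le C(s\log n+s^2)=o(d).
\]
\qed

Let $\bar p$ be the marginal density of the data, and let $S_0\bar R$ be the Bayesian spectral density of $Y$.
For $\nu\in I$, take an interval $I_\nu\subset I$ of length $\epsilon(\nu)$ containing $\nu$.
Bernstein's inequality gives $|\epsilon'|\le1$.
So (\ref{eq:R}) yields $R_\omega(\nu)\ge\delta^2/\{C\epsilon(\nu)^2\}$ for $\omega\in I_\nu$.
Also
\[
 \bar R(\nu)\ge\frac1{\pi n}\int_{I_\nu}R_\omega(\nu)\,\frac{p_\omega}{\bar p}\,\rmd\omega .
\]
Let $E_0$ denote expectation under $p_0$.
By Jensen's inequality, Lemma 9 and $E_0\log(p_0/\bar p)\ge0$,
\[
 E_0[\ell(1/\bar R(\nu))]\ge E_0[\log\bar R(\nu)]-1\ge\log\frac1{u(\nu)}-o(d)
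\]
uniformly on $I$.

We integrate this over $I_1:=I\cap\{u\le1/2\}$.
By (\ref{eq:u}), the set $\{u\le1/2\}$ has measure $O(d/n)$, so the error term integrates to $o(d^2/n)$.
The rest of $[0,\pi]$ contributes only $o(d^2/n)$ to $\int\log(1/u)$, as follows from (\ref{eq:u}) and Lemma 8.
\begin{itemize}
\item The set $\{u>1/2\}$ contributes $O(d/n)$.
\item The part of $\{u\le1/2\}$ beyond $\sqrt s\,d/n$ contributes $O((d/n)(\log n+d/s))$.
\item The two end intervals of length $2\delta$ contribute $O(\delta d\log n)$.
\end{itemize}
Since $\ell\ge0$, the average risk is at least
\[
 \frac{1-1/n}{2\pi}\int_{I_1}E_0[\ell(1/\bar R(\nu))]\,\rmd\nu\ge\Lambda_{d'}(m')-o(d^2/n).
\]
Together with Lemma 7, this proves the following.

\head{Proposition 2}
If $p\ge2$, $p+q\le n/2$ and $d/\log n\to\infty$, then $\Rn(p,q)\ge(1-o(1))\Lambda_d(n-3k)$.

\section{Comparison between the Two Bounds}

The principal terms in Propositions 1 and 2 coincide.
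When $p+q=o(n)$, each summand of $\Lambda_d(n-3k)$ is asymptotic to $d/n$.
This gives our main result.

\head{Theorem 1}
Let the orders depend on $n$ so that $p\ge2$, $p+q\le n/2$ and $(p+q)/\log n\to\infty$.
With $k=\lfloor p/2\rfloor$, the minimax Kullback-Leibler risk over all stationary Gaussian ARMA($p,q$) spectral densities satisfies
\[
 \Rn(p,q)=\frac{1+o(1)}2\sum_{i=1}^{k+q}\log\left(1+\frac{k+q}{n-3k+i}\right).
\]
If moreover $p+q=o(n)$, then
\[
 \Rn(p,q)=(1+o(1))\,\frac{(p+2q)^2}{8n}.
\]
The same formulas give the supremum, over proper priors, of the average risk of the Bayesian spectral density.

\head{Corollary}
For orders with $p\ge2$, $\Rn(p,q)\to0$ if and only if $p+q=o(\sqrt n)$.

\proof
$\Rn$ is nondecreasing in both orders.
If $p+q=o(\sqrt n)$, increase $p$ by $\lceil\log^2n\rceil$ and apply Theorem 1.
Otherwise, along a subsequence, lower the orders until $p+q\asymp\sqrt n$, keeping $p\ge2$, and apply it again.
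\qed

\section{Summary}

We have found the principal term of the minimax risk in the decision problem of Tanaka and Komaki, for $p\ge2$ and $\log n\ll p+q\le n/2$.
It exceeds the risk at a fixed regular point by a factor of the order $p+q$.
The priors that attain it in the limit concentrate near the boundary of the stationarity region, which expansions at a fixed parameter do not see.

Three questions remain open.
The theorem gives no sharp constant for fixed orders.
For $p\le1$ we have only the upper bound, since hiding a line requires a pair of complex poles.
Finally, the optimal estimator is obtained from the minimax theorem, and we have not identified an explicit prior whose Bayesian spectral density attains the bound uniformly in $\theta$.

\appendix

\section{Polynomials with Prescribed Zeros}

We use two elementary estimates.
For $|w|\le1$ and $0<\rho\le1$,
\begin{equation}
 |1-w|\le\frac2{1+\rho}|1-\rho w|\le\rho^{-1}|1-\rho w|. \label{eq:radial}
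\end{equation}
Next, let $\nu$ be a signed measure on $[0,2\pi)$ of total mass zero with $|\nu[0,t]|\le1$ for all $t$.
For $|z|<1$, integration by parts gives
\begin{equation}
 \left|\int\log(1-e^{it}z)\,\nu(\rmd t)\right|\le\int_0^{2\pi}\frac{\rmd t}{|1-e^{it}z|}\le C\log\frac2{1-|z|}. \label{eq:disc}
\end{equation}

\head{Proof of Lemma 2}
Let $Q_*$ be the minimizer in the Fact.
It has no zeros in $|z|<1$, since reflecting such a zero would lower the norm.
Put $f(z):=\prod_iQ_*(\lambda_iz)^{1/d}$ with $f(0)=1$.
Then $|\gamma f|$ is the geometric mean of the $d$ functions $|(1-\lambda_iz)^dQ_*(\lambda_iz)|$.
By H\"older's inequality,
\[
 \|(\gamma f)(\rho z)\|\le e^{\Lambda_d(m)}\qquad(0<\rho<1).
\]

It remains to replace $f$ by a polynomial.
Poisson's formula, applied to each factor of $f$, gives $\log f(z)=\int\log(1-e^{it}z)\,\nu_0(\rmd t)$ with a positive measure $\nu_0$ of mass $m$.
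Put $m$ unit masses at quantiles $t_l$ of $\nu_0$, so that the two distribution functions differ by at most one.
Let $Q_0:=\prod_l(1-e^{it_l}z)$ and $g:=f/Q_0$.
By (\ref{eq:disc}), $|g|^{\pm1}\le n^{C_0}$ on $|z|\le1-1/n$, with $C_0$ absolute.

Take $\rho=n^{-C_1/M}$ with a large absolute constant $C_1$, so that $\sqrt\rho\le1-1/n$.
Let $g_M$ be the Taylor polynomial of $g$ of degree $M$.
Cauchy's estimate on $|z|=\sqrt\rho$ shows that
\[
 |g-g_M|\le n^{C_0+1}\rho^{M/2}\le|g|/n\qquad\mbox{on }|z|=\rho .
\]
Put $Q(z):=Q_0(\rho z)g_M(\rho z)$.
By (\ref{eq:radial}), $\|\gamma Q\|\le(1+1/n)\rho^{-d}e^{\Lambda_d(m)}$.
\qed

\section{Estimates for the Comb}

\head{Proof of Lemma 5}
The average of $\log|\Phi(z)|$ over $\alpha$ is $2L\av{\log|1-e^{i\omega}z|}=0$.
Also $\|\Phi\|_\infty\ge\Phi(0)=1$.

The polynomial $\Phi$ has one zero in each of $2L$ equal arcs.
By (\ref{eq:disc}), $|\Phi|^{\pm1}\le n^C$ on $|z|=\rho:=1-n^{-2}$.
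By (\ref{eq:radial}), $\Phi$ is bounded by $n^C$ on the unit circle, and so is $\Phi_\zeta:=\Phi/(z-\zeta)$ for each zero $\zeta$.

All the other zeros except at most one are at distance at least $1/(Cn)$ from $\zeta$.
The exception is at distance at least $\alpha(1-\alpha)/(Cn)$.
Comparing $\Phi_\zeta(\zeta)$ with $\Phi_\zeta(\rho\zeta)$ factor by factor, we get $|\Phi_\zeta(\zeta)|\ge\alpha(1-\alpha)n^{-C}$.

If $v_t=\sum_\zeta c_\zeta\zeta^t$, pairing $v$ with the coefficients of $\Phi_\zeta$ gives $c_\zeta\Phi_\zeta(\zeta)$.
Hence the Gram matrix of the $2L$ vectors $N^{-1/2}(\zeta^t)_{0\le t<N}$ has smallest eigenvalue $\lambda\ge\alpha^2(1-\alpha)^2n^{-C}$.

Since $2L$ divides $N$, the vectors with positive frequencies are orthonormal, and so are those with negative frequencies.
Let $A$ be the off-diagonal block of the Gram matrix.
Then
\[
 G(\tilde F_\alpha)=(N/2)^{2L}\det(I-AA^*),\qquad\lambda=1-\|A\|_{\mathrm{op}}.
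\]
We have $|A_{ll'}|\le\min[1,\{N\sin\frac{\omega_l+\omega_{l'}}2\}^{-1}]$, so $\mathrm{Tr}\,AA^*\le C\log n$.
The inequality $-\log(1-x)\le x\{1-\log(1-x)\}$ on $[0,1)$ gives
\[
 -\log\det(I-AA^*)\le C(1-\log\lambda)\log n .
\]
Integration over $\alpha$ completes the proof.
\qed

\section{Moment Formulas for Gaussian Polynomials}

Let $f$ be a real polynomial of degree at most $L$ in $r$ variables, and let $\xi$ be standard normal in $\real^r$.
Cram\'er's inequality for Hermite polynomials states that $\mathrm{He}_i(y)^2\le2\,i!\,e^{y^2/2}$ (\cite{AS}, 22.14.17).
Expanding $f$ in these polynomials and using the Cauchy-Schwarz inequality, we get
\begin{equation}
 f(y)^2e^{-|y|^2/2}\le(2L+2)^r\,E[f(\xi)^2]\qquad(y\in\real^r). \label{eq:hermite}
\end{equation}

Now let $f=\sum_\iota c_\iota y^\iota$ be real and homogeneous of degree $j\le d$ on $\real^n$.
Let $\xi$ and $\xi_{\mathbf C}$ be standard real and complex normal vectors.
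Then $E|f(\xi_{\mathbf C})|^2=\sum_\iota c_\iota^2\iota!$.
This is the squared norm of the highest Hermite component of $f$, so it is at most $E[f(\xi)^2]$.
Conversely, $f(y)^2\le|y|^{2j}\sum_\iota c_\iota^2\iota!$ and $E|\xi|^{2j}\le(n+2j)^j$.
Thus the real and complex second moments agree within a factor $n^{Cd}$.

The Carbery-Wright inequality (\cite{CW}, Theorem 8) implies that a nonzero polynomial $g\ge0$ of degree $2j\ge2$ satisfies
\[
 \Pr\{g(\xi)\le tE[g(\xi)]\}\le Cj\,t^{1/(2j)}\qquad(t>0).
\]
Hence $0\le\log E[g(\xi)]-E[\log g(\xi)]\le Cj\log(2j)$.

Consequently, let $g=\sum_i|f_i|^2$, where the $f_i$ are real homogeneous polynomials of degree $j\le d$, not all zero.
If $X$ and $Z$ are real and circular complex centered Gaussian vectors with the same nonsingular covariance, then
\begin{equation}
 \bigl|E[\log g(X)]-\log E[g(Z)]\bigr|\le Cd\log n. \label{eq:complex}
\end{equation}

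\end{document}
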